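# THE BREAKDOWN POINT OF A REWEIGHTED PRINCIPAL COMPONENT ESTIMATE: A SHORT PROOF AND A CORRECTION

Claude

*Autonomous unpublished manuscript*

## Abstract

Patak (1990) introduced a reweighted scatter estimate for principal component analysis and stated that its breakdown point equals $([n/2]-p)/n$ at every sample of $n$ points in general position in $R^p$. As printed, the statement is false. We derive a corrected version from two counting facts.

Suppose that the sample is in general position, that $n\ge 2p+2$, and that the scales are $h$-th order statistics with $[n/2]\le h\le\lceil n/2\rceil+p+1$. Then the breakdown point is at least $([n/2]-p)/n$, equals this value for the largest $h$, and tends to $1/2$ for fixed $p$. This holds for the unchanged estimate when breakdown means explosion, as in Patak's definition. It also holds when implosion counts, provided that the weight function is positive or a simple safeguard is added. Without this proviso, for $p\ge2$, the breakdown point at standard Gaussian samples stays bounded away from $1/2$.

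## 1 Introduction

This paper concerns the estimate of scatter introduced in Section 6 of Patak (1990), referred to below as the thesis. The estimate standardizes each principal component (PC) robustly, gives every observation one weight per PC, multiplies these weights, and recomputes the covariance matrix. The thesis shows orthogonal equivariance and Fisher consistency. Its main result, Theorem 3, states that the breakdown point (BP) at any sample in general position is

$$([n/2]-p)/n. \tag{1}$$

A scatter estimate can fail by *explosion*, when its largest eigenvalue becomes unbounded, or by *implosion*, when its smallest eigenvalue approaches zero. The definition of the BP in the thesis counts only explosion, while the proof addresses both. The argument against implosion finds, in any one direction, $p+1$ good observations with positive weight. But the final weight is a product, so an observation must survive in all $p$ directions at once. In the plane, two perpendicular strips can each hold half of the sample and yet have only outliers in common.

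We therefore cannot prove the theorem exactly as printed. We prove the following instead, for samples in general position and $n\ge2p+2$.

1. With the definition of the thesis, the BP of the unchanged estimate is at least (1) and tends to $1/2$. Here an estimate whose weights all vanish is read as the zero matrix.
2. The same is true with implosion included, if the weight function is positive or if the scales are enlarged whenever too few observations survive.
3. In both cases the BP equals (1) when the scale is the order statistic of rank $\lceil n/2\rceil+p+1$. For the rank $[n/2]+p$ used in the original proof, and $p\ge2$, it exceeds (1) by $1/n$ or $2/n$.
4. For $p\ge2$, the unchanged estimate with a weight function that vanishes beyond a cutoff can be made to implode, at large standard Gaussian samples, by a fixed fraction of contamination below $1/2$.

We know of no other proof or correction of this theorem. The closest results concern other weighted covariance matrices. Tyler (1994) and Gather and Hilker (1997) treat the Stahel–Donoho estimate with modified median scales. Lopuhaä and Rousseeuw (1991) treat one-step reweighting. Raymaekers and Rousseeuw (2019) treat radial weights, under the assumption that at least $[(n+p+1)/2]$ observations have full weight.

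Our ingredients come from this tradition. The bound on the $L_1$ center is due to Lopuhaä and Rousseeuw (1991), the use of thin slabs at samples in general position is standard, and the bound against explosion under hard rejection is essentially that of the thesis. The safeguard adapts the coverage condition just mentioned and the median-calibrated cutoff of Maronna and Zamar (2002).

The simplification is to apply one counting fact twice, first to the scales and then to the weighted sum, in an arbitrary orthonormal basis. The least favorable direction and the convex hull argument of the thesis are not needed. Neither is any property of the starting matrix or of the iteration.

Section 2 fixes the definitions. Section 3 describes the estimate and proves its properties, with Theorems 1 to 3 numbered as in the thesis. Section 4 gives the counterexample.

## 2 Basic Robustness Concepts

A sample $X=\{\mathbf x_1,\dots,\mathbf x_n\}$ in $R^p$, $n>p$, is in *general position* if no hyperplane contains more than $p$ of its points. Let $\mathcal X_m$ be the set of samples obtained by replacing at most $m$ points of $X$ by arbitrary values. For a scatter estimate $\hat{\mathbf S}$, the finite sample BP of Donoho and Huber (1983), as used in the thesis, is

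$$\epsilon^*=\min\Big\{\frac mn:\ \sup_{Y\in\mathcal X_m}\|\hat{\mathbf S}(Y)-\hat{\mathbf S}(X)\|=\infty\Big\}.$$

The version that also counts implosion is

$$\epsilon^{**}=\min\Big\{\frac mn:\ \sup_{Y\in\mathcal X_m}\max\big(\lambda_{\max}(\hat{\mathbf S}(Y)),\ 1/\lambda_{\min}(\hat{\mathbf S}(Y))\big)=\infty\Big\}.$$

Clearly $\epsilon^{**}\le\epsilon^*$.

## 3 The Estimator

The weight function $w:[0,\infty)\to[0,1]$ satisfies the following conditions.

C1. $w$ is nonincreasing, and $w(c_1)>0$ for some $c_1\ge1$.

C2. $r\,w(r)\le C$ for all $r$ and some finite $C$.

Such a function is either *positive* everywhere or *hard*, meaning that $w(r)=0$ for all $r$ greater than some $c_2$. The weight function in the algorithm of the thesis is hard. The bound $w\le1$ is only a normalization, and any consistency factor for the scale is absorbed into $w$.

Fix an integer $h$ with $p<h\le n$. For a sample $Y=\{\mathbf y_1,\dots,\mathbf y_n\}$, the algorithm is as follows.

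1. Center the data.

   Let $\mathbf t$ be an $L_1$ center, that is, a minimizer of $\sum_i\|\mathbf y_i-\mathbf t\|$. Put $\mathbf z_i=\mathbf y_i-\mathbf t$.

2. Compute the starting matrix.

   $\mathbf S_0$ is a weighted average of the $\mathbf z_i\mathbf z_i^T$, with weights that depend on the data only through the norms $\|\mathbf z_1\|,\dots,\|\mathbf z_n\|$. Its exact form will not matter.

3. Pass from $\mathbf S_k$ to $\mathbf S_{k+1}$.

   Let $\mathbf a_1,\dots,\mathbf a_p$ be orthonormal eigenvectors of $\mathbf S_k$. Let $s_j$ be the $h$-th smallest of $|\mathbf a_j^T\mathbf z_1|,\dots,|\mathbf a_j^T\mathbf z_n|$, and put $r_{ij}=|\mathbf a_j^T\mathbf z_i|/s_j$. Then

$$W_i=\prod_{j=1}^p w(r_{ij}/\gamma),\qquad \mathbf S_{k+1}=\frac{\sum_iW_i^2\,\mathbf z_i\mathbf z_i^T}{\sum_iW_i^2}. \tag{2}$$

The estimate $\hat{\mathbf S}$ is any $\mathbf S_k$ with $k\ge1$, or a limit of these matrices. The estimate of the thesis has $\gamma=1$. The *safeguarded* estimate has

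$$\gamma=\max(1,q/c_1),\qquad q=\text{the $h$-th smallest of the numbers }\max_j r_{ij},\quad i=1,\dots,n .$$

The safeguard thus changes nothing unless fewer than $h$ observations lie in the box $\max_j r_{ij}\le c_1$.

In degenerate cases we set $r_{ij}=0$ for $0/0$, $r_{ij}=\infty$ for a positive number over $0$, $w(\infty)=0$, and $\gamma=1$ if $q=\infty$. If all weights vanish, we set $\mathbf S_{k+1}=\mathbf 0$. If $\mathbf S_0$ is undefined, any orthonormal basis may be used.

The thesis uses the median for $s_j$ in its algorithm and $h=[n/2]+p$ in its proof. We cover both.

### 3.1 Some Properties of the Estimate

The first two theorems condense the arguments of the thesis and show that the safeguard preserves their conclusions. They are not needed for the BP.

**Theorem 1** *With or without the safeguard, $\hat{\mathbf S}(\mathbf QY+\mathbf b)=\mathbf Q\hat{\mathbf S}(Y)\mathbf Q^T$ for every orthogonal matrix $\mathbf Q$ and vector $\mathbf b$. Where the center or the eigenvectors are not unique, this refers to corresponding choices.*

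Proof: The centered points become $\mathbf Q\mathbf z_i$ and keep their norms, so $\mathbf S_0$ becomes $\mathbf Q\mathbf S_0\mathbf Q^T$. If $\mathbf S_k$ becomes $\mathbf Q\mathbf S_k\mathbf Q^T$, its eigenvectors become $\mathbf Q\mathbf a_j$. The numbers $\mathbf a_j^T\mathbf z_i$, and hence the weights, are unchanged. So $\mathbf S_{k+1}$ transforms in the same way. ∎

At a distribution, sums become expectations and order statistics become medians. The condition on $\mathbf S_0(F)$ below is implicit in the thesis.

**Theorem 2** *Let $p\ge2$, and let $F$ be the law of $\mu+\Sigma^{1/2}\xi$, where $\Sigma$ is positive definite and $\xi$ has a spherical density. Suppose that $\Sigma$ and $\mathbf S_0(F)$ each have distinct eigenvalues, and that the weights are not almost surely zero. Then, with or without the safeguard, $\hat{\mathbf S}(F)=K\Sigma$ for a constant $K>0$ that does not depend on $\mu$ or $\Sigma$.*

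Proof: By symmetry the center is $\mu$. By equivariance we may take $\mu=\mathbf 0$ and $\Sigma$ diagonal. Changing the sign of a coordinate preserves $F$ and the norm, so $\mathbf S_0(F)$ is diagonal and its eigenvectors are the coordinate axes. In this basis $r_j=|\xi_j|/\mathrm{med}|\xi_1|$. The weight $W$ is therefore a function of $\xi$ alone, invariant under sign changes and permutations. Hence $E(W^2\xi\xi^T)/E(W^2)=K\mathbf I$, where $K$ is finite by C2. So $\mathbf S_1(F)=K\Sigma$, and every later step uses the same basis. ∎

**Theorem 3** *Let $X$ be in general position, let $w$ satisfy C1 and C2, and put*

$$m^*=\min(n-h+1,\ h-p).$$

*(a) With or without the safeguard, $\epsilon^*\ge m^*/n$.*

*(b) If $w$ is positive or the safeguard is used, then $\epsilon^{**}\ge m^*/n$.*

*(c) With or without the safeguard, if $h>n/2+1$, then $\epsilon^{**}\le\epsilon^*\le(n-h+1)/n$.*

Proof: Let $Y$ be obtained by replacing $m<n/2$ points of $X$, and call the other points *good*. Put $B=\max_i\|\mathbf x_i\|$. Comparing the center $\mathbf t$ with the origin gives

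$$0\ge\sum_i(\|\mathbf y_i-\mathbf t\|-\|\mathbf y_i\|)\ge(n-m)(\|\mathbf t\|-2B)-m\|\mathbf t\|\ge\|\mathbf t\|-2nB. \tag{3}$$

So every good point has $\|\mathbf z_i\|\le R=(2n+1)B$.

Let $2\delta$ be the smallest width of a slab that contains $p+1$ points of $X$. By general position and the compactness of the unit sphere, $\delta>0$.

Now suppose that $m<m^*$. Then $m\le n-h$ and $m\le h-p-1$, and adding these shows that $m<n/2$. There are at least $h$ good points, and any $h$ points of $Y$ include $p+1$ good ones. Therefore:

(A) *Some $h$ of the $\mathbf z_i$ have norm at most $R$.*

(B) *For each unit vector $\mathbf v$, any $h$ of the $\mathbf z_i$ include one with $|\mathbf v^T\mathbf z_i|\ge\delta$.*

Let $\mathbf S$ be the matrix (2) formed from any orthonormal basis. Our bounds on $\mathbf S$ will depend only on $X$ and $w$, so they hold for all iterates and their limits. By (A) and (B),

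$$\delta\le s_j\le R\qquad(j=1,\dots,p). \tag{4}$$

*Part (b).* The points in (A) have all $r_{ij}\le R/\delta$, so $q$ and $\gamma$ are at most $R/\delta$. By the definition of $q$, some $h$ points have

$$W_i\ge w(q/\gamma)^p\ge\omega>0,$$

where $\omega=w(c_1)^p$ with the safeguard, and $\omega=w(R/\delta)^p$ for positive $w$ without it. Apply (B) to these $h$ points. Also, C2 gives $W_i|\mathbf a_j^T\mathbf z_i|\le C\gamma s_j\le CR^2/\delta$ for all $i$ and $j$. Since $\omega^2\le\sum_iW_i^2\le n$, every unit vector $\mathbf v$ satisfies

$$\frac{\omega^2\delta^2}{n}\ \le\ \mathbf v^T\mathbf S\mathbf v\ \le\ \mathrm{tr}\,\mathbf S\ \le\ np\Big(\frac{CR^2}{\omega\delta}\Big)^2 .$$

*Part (a).* In view of (b), only hard $w$ with $\gamma=1$ remains. By (4), a point with positive weight has $|\mathbf a_j^T\mathbf z_i|\le c_2R$ for every $j$. As $\mathbf S$ is a weighted average or zero, $\mathrm{tr}\,\mathbf S\le p\,c_2^2R^2$.

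*Part (c).* Move $m=n-h+1<n/2$ points to a single location $\mathbf y$, and put $\mathbf z=\mathbf y-\mathbf t$. Only $h-1$ other points remain, so $s_j\ge|\mathbf a_j^T\mathbf z|$ in every basis. The moved points thus have weight at least $w(1)^p$, and

$$\mathrm{tr}\,\mathbf S\ge w(1)^{2p}\|\mathbf z\|^2/n .$$

By (3), the right side tends to infinity with $\|\mathbf y\|$. ∎

Substituting for $h$ gives the corrected form of (1).

**Corollary** *Let $X$ be in general position and $n\ge2p+2$. The following statements hold for $\epsilon^*$. They also hold for $\epsilon^{**}$ if $w$ is positive or the safeguard is used.*

1. *The BP is at least $([n/2]-p)/n$ whenever $[n/2]\le h\le\lceil n/2\rceil+p+1$.*
2. *The BP equals $([n/2]-p)/n$ when $h=\lceil n/2\rceil+p+1$.*
3. *The BP equals $(\lceil n/2\rceil-p+1)/n$ when $h=[n/2]+p$ and $p\ge2$.*

**Remark 1 (the limit $1/2$).** In (c), the condition $h>n/2+1$ serves only to keep the center bounded. For any $h\ge4$ we can fix the center directly. Choose $l$ with $2l\in\{n-h+1,\,n-h+2\}$, remove $2l+1$ points, and let $\mathbf t_0$ be an $L_1$ center of the rest. Add $l$ pairs $\mathbf t_0\pm\mathbf z$ and one point at $\mathbf t_0$.

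The sum of distances to the rest, the sum of distances to the pairs, and the distance to the single point are all minimized at $\mathbf t_0$, the last uniquely. So $\mathbf t=\mathbf t_0$, and the argument for (c) gives $\epsilon^*\le(n-h+3)/n$. For fixed $p$, the BP in the Corollary therefore tends to $1/2$ throughout the stated range of $h$.

**Remark 2 (the median).** Any version of the median lies between the order statistics of ranks $h=[n/2]$ and $h+1$. For $m<[n/2]-p$ there are at least $h+1$ good points, so (4) holds for such a scale. The inequality $s_j\ge|\mathbf a_j^T\mathbf z|$ in Remark 1 also persists. Hence the lower bound (1) and the limit $1/2$ hold for the median as well, under the conditions of the Corollary.

## 4 Implosion under Hard Rejection

We now show that the hypothesis of Theorem 3(b) cannot be dropped. We use the theorem of Vapnik and Chervonenkis (1971) in the following form. For independent, identically distributed vectors in $R^p$, the empirical frequencies of half-spaces, and hence of slabs, almost surely converge uniformly to their probabilities.

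**Theorem 4** *Fix $p\ge2$. Let $w$ be hard, $\gamma=1$ and $h/n\to1/2$. Let $\mathbf x_1,\mathbf x_2,\dots$ be independent $N(\mathbf 0,\mathbf I)$ vectors. There is a constant $\alpha<1/2$ such that, almost surely,*

$$\limsup_{n\to\infty}\epsilon^{**}\le\alpha$$

*at the samples $\{\mathbf x_1,\dots,\mathbf x_n\}$, whatever starting matrix is used.*

Proof: For $\rho>0$ and a unit vector $\mathbf a$, put

$$\eta=\frac{\rho}{c_2\sqrt p},\qquad \alpha=P(\|\mathbf x\|\le\rho),\qquad \beta=P(\|\mathbf x\|>\rho,\ |\mathbf a^T\mathbf x|\le\eta).$$

Both probabilities are continuous in $\rho$ and do not depend on $\mathbf a$. Since $p\ge2$, $\beta$ is positive. Taking $\rho$ slightly below the median of $\|\mathbf x\|$, we obtain

$$\alpha<1/2<\alpha+\beta .$$

Replace every observation of norm at most $\rho$ by $\mathbf 0$. The number $m$ of replacements satisfies $m/n\to\alpha$ almost surely.

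Let $\mathbf u$ be the sum of $\mathbf x_i/\|\mathbf x_i\|$ over the good points. By symmetry and the law of large numbers, $\|\mathbf u\|=o(n)$. For large $n$ and every $\mathbf t\ne\mathbf 0$,

$$\sum_i(\|\mathbf y_i-\mathbf t\|-\|\mathbf y_i\|)\ge m\|\mathbf t\|-\mathbf u^T\mathbf t>0 .$$

So the center is $\mathbf 0$.

The $\mathbf y_i$ are independent and identically distributed, and each slab $|\mathbf a^T\mathbf y|\le\eta$ has probability $\alpha+\beta>1/2$. For large $n$, all these slabs therefore contain more than $h$ points, and $s_j\le\eta$ in every basis. But a good point has norm greater than $\rho$, so in every basis one of its coordinates exceeds $\rho/\sqrt p=c_2\eta$ in absolute value. Its weight is zero. Only the points at the origin carry weight, and $\mathbf S_k=\mathbf 0$ for all $k\ge1$. ∎

These Gaussian samples are almost surely in general position. The same proof applies to the median scale. For large $n$ the scales remain positive, because $m+p<h$, so the collapse is caused by the product of the weights and not by our conventions.

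As an illustration, take $p=2$ and the cutoff $2.5$ used in the simulations of the thesis, so that $c_2=2.5/\Phi^{-1}(3/4)\approx3.71$. The choice $\alpha=0.46$ gives $\rho\approx1.110$ and $\eta\approx0.212$. For a standard normal variable $Z$,

$$\beta\ge P(|Z|\le\eta)\,P(|Z|>\rho)\approx0.168\times0.267>0.04 .$$

Hence $\limsup\epsilon^{**}\le0.46$ for the unchanged estimate, while $\epsilon^{**}\to1/2$ for the safeguarded one.
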